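# Lossless Distillation of Chain-of-Thought Reasoning: Metastability Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Wu, Lee and Suzuki (2025) model chain-of-thought (CoT) reasoning as a Markov chain with $K$ rapidly mixing clusters and distill it into a $K$-state model. We determine when distillation is possible for an arbitrary finite Markov chain, and show that it can be done with zero error. A *lossless student* is a $K$-state chain that reproduces the exact law of the teacher at a sequence of stopping times. Let $T_K$ be the best achievable mean waiting time for the next stop. Let $\theta_{K+1}$ be the largest time for which each of $K+1$ disjoint sets can trap the teacher. We prove that
$$\tfrac12\theta_{K+1}\le T_K\le C\log(K+1)\,\theta_{K+1}$$
for an absolute constant $C$, without assuming reversibility, clusters or separated timescales. With $\log^2(K+1)$ in place of $\log(K+1)$, the student's states can be the cells of a partition. Both overheads are optimal up to powers of $\log\log K$, so soft labels are provably more efficient than hard clusters. We derive consequences for search, RL fine-tuning and the size of reward models.

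## 1 Introduction

Large language models solve difficult problems by generating long chains of thought (Wei et al., 2022). Much of this ability can be transferred to smaller models by distillation (Hsieh et al., 2023; Guo et al., 2025). It is natural to ask which property of the teacher makes this possible, and how small the student can be.

Kim et al. (2025) give a sufficient condition. They view CoT as a Markov chain on logical assertions, in which easy steps form $K$ clusters and hard steps are edges of probability $\Theta(\varepsilon)$ between clusters. They assume that the clusters have comparable sizes, mix rapidly to nearly uniform distributions and have few exits. They then construct a $K$-state model whose escape probabilities are asymptotically correct. Two questions remain.

- *Which teachers can be distilled?* A general teacher may have overlapping clusters, irreversible progress or a continuum of timescales. We would like a condition that is both necessary and sufficient.
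- *Can rare steps be preserved?* A guarantee of total variation error $\delta$ allows the student to delete steps of probability below $\delta$. These may be precisely the hard steps that decide the answer.

We answer both questions. Call a set of states a *trap* if the teacher can take a long time to leave it. Each of several disjoint traps needs its own student state. Our main result is the converse: one state per trap suffices for an exact student, after a logarithmic coarsening of time.

### 1.1 Our Contributions

- In Section 2, we define lossless students and show that they preserve answer probabilities and expected rewards exactly.
- In Section 3, we characterize the best $K$-state student of every finite Markov chain up to a factor $O(\log K)$. The factor is $O(\log^2K)$ for students given by a partition, and $O(1)$ when timescales are separated.
- In Section 4, we show that both exponents of $\log K$ are optimal.
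- In Section 5, we show that the student supports search and that its states survive fine-tuning. We also show that any reward model class of VC dimension $K$ that beats chance certifies a $K$-state student.

Appendix A compares these results with earlier work. Appendices B–F contain the proofs.

## 2 Traps and Lossless Students

### 2.1 Metastability without Clusters

The *teacher* is any Markov chain $(X_t)_{t\ge0}$ with kernel $P$ on a finite set $S$. Final answers may be modeled as absorbing states. For $A\subseteq S$, let $\tau_A=\inf\{t\ge0:X_t\notin A\}$ be the exit time. Define
$$\operatorname{depth}(A)=\max_{x\in S}\mathbb E_x\tau_A,\qquad \theta_k=\max_{A_1,\dots,A_k\text{ disjoint}}\ \min_i\operatorname{depth}(A_i).$$
Thus $\theta_{K+1}\le T$ means that there are at most $K$ disjoint sets of depth greater than $T$. We take $1\le K<|S|$, so $\theta_{K+1}\ge1$.

### 2.2 Distillation with Zero Error

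A *rule* assigns to each starting state an almost surely finite randomized stopping time $\sigma$. Its *kernel* is $(x,y)\mapsto\mathbb P_x(X_\sigma=y)$.

**Definition 2.1 (lossless student).** A *student* with $K$ states consists of a rule $\sigma$, distributions $\mu_1,\dots,\mu_K$ on $S$ (the decoder), and a stochastic matrix $a$ (the encoder), such that
$$\mathbb P_x(X_\sigma=y)=\sum_{j=1}^Ka(x,j)\mu_j(y)\qquad\text{for all }x,y\in S.$$
Its *resolution* is $\max_x\mathbb E_x\sigma$. It is *hard* if the $\mu_j$ have disjoint supports. We write $T_K$ and $T_K^{\rm hard}$ for the infimum of the resolution over all students, respectively all hard students, with at most $K$ states.

When the rule starts at $x$ and stops at $y$, we draw a *label* $j$ with probability proportional to $a(x,j)\mu_j(y)$. We then take one teacher step and apply the rule again. This produces checkpoints $\sigma_0<\sigma_1<\cdots$ with labels $J_0,J_1,\dots$.

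**Proposition 2.2 (exactness).** *Let $Q(i,j)=\sum_{x,y}\mu_i(x)P(x,y)a(y,j)$. Then for every $n$,*
$$\mathbb P_x(J_{0:n}=j_{0:n},\,X_{\sigma_n}=y)=a(x,j_0)\prod_{i=1}^nQ(j_{i-1},j_i)\;\mu_{j_n}(y).$$
*Moreover, for every reward $r:S\to[0,\infty)$ there is a function $\bar r$ on the labels with*
$$\mathbb E_x\sum_{t\ge\sigma_0}r(X_t)=\mathbb E_x\sum_{n\ge0}\bar r(J_n)\qquad\text{for all }x.$$

Hence the labels form a Markov chain with kernel $Q$, which can be run without the teacher. It gives the exact probability of every final answer, however small. For a hard student, $J_n$ is the cell containing $X_{\sigma_n}$ in a fixed partition of $S$.

Exactness alone is easy: an irreducible teacher can wait until it hits one fixed state. The difficulty is to combine exactness with few states and a short wait.

## 3 Traps Determine the Size of the Student

### 3.1 The Distillation Theorem

Throughout, $C$ and $c$ denote positive absolute constants.

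**Theorem 3.1 (lossless distillation).** *For every finite Markov chain and every $1\le K<|S|$,*
$$\tfrac12\theta_{K+1}\le T_K\le C\log(K+1)\,\theta_{K+1},\qquad T_K\le T_K^{\rm hard}\le C\log^2(K+1)\,\theta_{K+1}.$$

The bounds do not depend on $|S|$, on a stationary distribution or on the smallest transition probability. There is also no loss in the number of states.

We prove a stronger form, which gives exponential tails and a certificate of near-optimality. Say that a rule has *cost* $T$ if $\mathbb E_xe^{\sigma/T}\le e$ for all $x$. By Jensen's inequality, its mean is then at most $T$.

**Theorem 3.2 (one state per trap).** *For every finite Markov chain and every $T\ge1$, there are an integer $n\ge1$, a family of $n$ disjoint sets of depth greater than $T$, and a student with at most $n$ states and cost $CT\log(n+1)$. The same statement holds with a hard student of cost $CT\log^2(n+1)$.*

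The proof has four steps.

1. A greedy procedure finds $k$ traps and a rule whose kernel has density $O(k)$ with respect to one distribution.
2. Spectral sparsification selects $O(k)$ small neighborhoods. Every function of low energy is nearly constant on those that carry most of its mass.
3. After logarithmically many steps, entropy forces the transition density to have low energy both as a function of its endpoint and of its starting point. Two functions that are each large on two thirds of a neighborhood are large together on one third. This turns approximate regularity into a pointwise bound, and then into an exact student.
4. Removing traps that need only one state reduces the count from $O(k)$ to the number of traps.

### 3.2 Separated Timescales

**Proposition 3.3.** *There is an absolute constant $\Lambda$ such that $\theta_K>\Lambda\theta_{K+1}$ implies $T_K^{\rm hard}\le C\theta_{K+1}$.*

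This applies to the model of Kim et al. (2025), with clusters of size $\Theta(M)$, under their Assumptions 1–2 with bounded $d_{\rm out}$ and $\varepsilon\le\varepsilon_{\max}$. Each cluster has depth $\Omega(1/\varepsilon)$. Among $K+1$ disjoint sets, one has mass at most $1/2$ under all $K$ within-cluster stationary distributions. The teacher leaves that set with constant probability in one cluster mixing time, so $\theta_{K+1}=O(\log M)$.

We obtain an exact hard student with resolution $O(\log M)$. By comparison, returns to a set of cluster representatives take $\Theta(M)$ steps on average.

## 4 Hard Clusters Are Less Efficient than Soft Labels

Without a separation of timescales, the logarithms are necessary.

**Theorem 4.1 (lower bounds).** *Each of the following holds for infinitely many $K$.*

1. *There is a reversible chain with $\theta_{K+1}\le2$ and $T_K\ge c\log K/\log\log K$.*
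2. *There is a chain with $\theta_{K+1}\le2$ and $T_K^{\rm hard}\ge c\log^2K/(\log\log K)^6$.*

The second chain has $T_K=O(\log K)$ by Theorem 3.1. Thus assigning each reasoning state to a single cluster can be almost quadratically worse than using overlapping labels, however the clusters are chosen.

## 5 Consequences for Search, RL and Reward Models

Since the student retains rare transitions, we can search for a solution on its $K$ states.

**Corollary 5.1 (search on the student).** *Suppose $z$ is absorbing and $\mathbb P_x(X_t=z)\ge\delta>0$. Fix a $K$-state student of cost $T$ and put $p=\delta/(2K(t+2))$. There are distinct labels $j_0,\dots,j_m$ with $a(x,j_0)\ge p$, all $Q(j_{i-1},j_i)\ge p$, and $\mu_{j_m}=\delta_z$. Conditioned on any such sequence of labels, the teacher reaches $z$ almost surely, in at most $K(T+1)\log(e/p)$ steps in expectation.*

Breadth-first search finds such a plan. The length of the guided CoT is logarithmic in the unguided time $t$.

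**Corollary 5.2 (fine-tuning preserves the states).** *Suppose $\theta_{K+1}<\infty$ and let $\eta=c/(\theta_{K+1}\log(K+1))$. There is one decoder with at most $K$ states such that every kernel $P'\ge(1-\eta)P$ has a student with this decoder and cost $C\theta_{K+1}\log(K+1)$.*

This covers the RL update of Kim et al. (2025), which boosts the sparse edges. It also allows fine-tuning to create new edges.

Finally, let $V_Z(x)=\mathbb P_x(X_\zeta\in Z)$, where $\zeta$ is an independent geometric time on $\{0,1,\dots\}$ with mean $t\ge1$. This is the normalized discounted value of the reward $1_Z$.

**Corollary 5.3 (reward models).**

1. *The $K$ features $a(\cdot,j)$ of a student of resolution $T$ linearly approximate every $V_Z$ with uniform error at most $T/t$.*
2. *Suppose a function class $\mathcal F$ approximates every $V_Z$ with uniform error at most $1/2-\delta$, where $\delta>0$. If the sets $\{f>1/2\}$, $f\in\mathcal F$, have VC dimension at most $K$, then $T_K\le Ct\log(K+1)/\delta$.*

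## 6 Conclusion

The number of disjoint traps determines how small a lossless student can be, up to a logarithmic change of timescale. In particular, a description of reasoning by transitions between clusters need not be assumed. Every teacher with few traps has an exact one at suitable checkpoints.

**Future directions.** Our upper and lower bounds differ by powers of $\log\log K$, and our constants are large. The construction uses the kernel $P$, and the encoder and decoder are tables indexed by $S$. We do not address learning them from sampled CoTs or representing them by small networks.

## A Additional Related Works

**Stopping rules.** The quantity $T_1$ is the forget time of Lovász and Winkler (1998). Its equivalence with averaged mixing times and set hitting times is due to Aldous et al. (1997), with refinements by Oliveira (2012) and Peres and Sousi (2015). The case $K=1$ of Theorem 3.1 belongs to that theory. Our extension is analogous to the higher-order Cheeger inequalities (Lee et al., 2014; Y. Li, 2026). Those relate disjoint sparse cuts to eigenvalues of reversible chains, and do not produce a reduced chain.

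**Model reduction.** Watching a chain on representative states is exact (Meyer, 1989; Betz and Le Roux, 2016), but the wait grows with the cluster size. Fornace and Lindsey (2025) bound compression errors for reversible chains in spectral and nuclear norms. Kitaev (2024) gives dimension-free approximate factorizations of almost idempotent channels. Li, Lin and Ragone (2026) derive approximate reduced dynamics for such channels when the number of slow modes is bounded.

Avena et al. (2017) seek exact intertwinings, in the sense of Diaconis and Fill (1990), by measures with little overlap. For reversible chains they obtain approximate solutions without overlap, and exact solutions without a quantitative time bound. Our hard students intertwine exactly, without overlap and with a nearly optimal time bound. The price is a stopping rule in place of their independent exponential time.

**Techniques.** Regeneration from a minorization is due to Athreya and Ney (1978) and Nummelin (1978). Obtaining a minorization by overlapping forward and backward sets is classical in the theory of small sets. Kendall and Montana (2002) use small sets to construct latent discretizations, and Proposition C.1 is a quantitative result of this type.

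Lemma C.2 is the barrier argument of Batson et al. (2012). It combines the extension to higher rank by de Carli Silva et al. (2016) with the weighted potential of Cohen et al. (2016). Inequality (C.2) resembles the weak approximation property of algebraic multigrid (Brandt, 1986). Entropy increments are used to control regularity by Benjamini et al. (2015), among others. The forest rounding in Appendix C.3 follows Lenstra et al. (1990).

## B Preliminaries

Measures are row vectors and $\mu(f)$ is the integral of $f$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{Var}_\mu F=\mu(|F-\mu(F)|^2)$. Square roots of vectors are entrywise.

### B.1 Rules

**Lemma B.1.** *Running rules of costs $T$ and $T'$ in succession has cost $T+T'$. If a trial has cost $T$ and succeeds with probability at least $\beta$ from every state, then repeating it until success has cost $4T/\beta$.*

*Proof.* By Jensen's inequality, cost $T$ implies $\mathbb E_xe^{s\sigma}\le e^{sT}$ for $0\le s\le1/T$. Taking $s=1/(T+T')$ gives the first claim.

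For the second, take $s=\beta/(4T)$, so that one trial has $\mathbb E_xe^{s\sigma}\le1+\beta/2$. Then
$$\mathbb E_x\big[e^{s\sigma}(1+1_{\rm failure})\big]\le(1+\beta/2)+(1-\beta+\beta/2)=2.$$
By induction on $n$, the time spent in at most $n$ trials has exponential moment at most $2$. Let $n\to\infty$. ∎

We use three consequences.

- If $R$ is the kernel of a rule of cost $T$, then $H_q[R]=q\sum_{t\ge0}(1-q)^tR^t$ is the kernel of a rule of cost $4T/q$.
- For $T\ge1$, waiting to exit a set of depth at most $T$ has cost $O(T)$, by Markov's inequality.
- *Splitting.* Suppose the kernel $\Pi$ of a rule of cost $T$ satisfies $\Pi(x,\cdot)\ge m_x$, where each measure $m_x$ has mass at least $\beta$. On stopping at $y$, declare success with probability $m_x(y)/\Pi(x,y)$, and repeat until success. The new rule has cost $4T/\beta$. Each row of its kernel is a nonnegative combination of the $m_{x'}$. The coefficients sum to the expected number of trials, which is at most $1/\beta$.

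*Proof of Proposition 2.2.* By construction, $\mathbb P_x(J_0=j,X_{\sigma_0}=y)=a(x,j)\mu_j(y)$. The product formula follows by induction from the strong Markov property. Given $J_n=j$, the state $X_{\sigma_n}$ has law $\mu_j$. So the expected reward over $[\sigma_n,\sigma_{n+1})$ is a number $\bar r(j)$ that does not depend on $n$ or $x$. Sum over $n$. ∎

### B.2 Depth and Entropy

**Lemma B.2.**

1. *Every nonempty $A$ contains a point $x$ such that $\mathbb P_x(\sigma<\tau_A)\ge1-\mathbb E_x\sigma/\operatorname{depth}(A)$ for all stopping times $\sigma$ of finite mean.*
2. *If $\varphi=H_q[P]f$ with $0\le f\le1$, and $0\le b<\max\varphi$, then $\operatorname{depth}\{\varphi>b\}\ge(\max\varphi-b)/q$.*

*Proof.* (1) If $d=\operatorname{depth}(A)$ is finite, let $x$ attain it. The strong Markov property gives $d\le\mathbb E_x\sigma+d\,\mathbb P_x(\sigma<\tau_A)$. If $d=\infty$, then $A$ contains a closed class, and we take $x$ in that class.

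(2) Let $\tau$ be the exit time of $\{\varphi>b\}$, and let $\zeta$ be the geometric time defining $H_q[P]$. Memorylessness gives $\varphi(x)\le\mathbb P_x(\zeta<\tau)+b\le q\,\mathbb E_x\tau+b$. ∎

We use the standard inequality $|\sqrt\alpha-\sqrt\lambda|^2\le\mathrm{KL}(\alpha\|\lambda)$ for distributions $\alpha,\lambda$.

**Lemma B.3.** *Let $\Pi$ be stochastic. Suppose that distributions $\alpha\ll\lambda$ satisfy*
$$\alpha=(1-\epsilon)\alpha\Pi+\epsilon\alpha',\qquad\lambda=(1-\epsilon)\lambda\Pi+\epsilon\lambda'$$
*for some distributions $\alpha',\lambda'$ and some $\epsilon\in(0,1]$. With $h=\alpha/\lambda$ and $g=\alpha\Pi/\lambda\Pi$,*
$$\sum_{u,y}\lambda(u)\Pi(u,y)\big(\sqrt{h(u)}-\sqrt{g(y)}\big)^2\le\epsilon\,\mathrm{KL}(\alpha'\|\lambda').$$

*Proof.* The left side is at most the divergence of $\lambda(u)\Pi(u,y)h(u)$ from $\lambda(u)\Pi(u,y)g(y)$. This divergence equals $\mathrm{KL}(\alpha\|\lambda)-\mathrm{KL}(\alpha\Pi\|\lambda\Pi)$. Joint convexity bounds that difference by $\epsilon\,\mathrm{KL}(\alpha'\|\lambda')$. ∎

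## C Exact Minorization of Dominated Kernels

In this appendix, $R$ is a stochastic matrix with
$$R(x,\cdot)\le\kappa\nu\qquad\text{for all }x,$$
where $\nu$ is a distribution and $\kappa\ge3$ is an integer. Set $\eta=10^{-7}$, $q=\eta/\log\kappa$, $H=H_q[R]$ and $H'=H_{q^2}[R]$.

**Proposition C.1.**

1. *There are at most $24\kappa$ distributions such that every row of $RHRHR$ dominates a nonnegative combination of them with mass at least $10^{-4}$.*
2. *The same holds for $RH'RHR$, with at most $48\kappa$ distributions that have disjoint supports.*

### C.1 Selecting Neighborhoods

**Lemma C.2.** *Let $(A_u)$ and $(B_u)$ be finite families of positive semidefinite operators on two nonzero Euclidean spaces. Let $n$ be an integer. Suppose that the first space has dimension at most $n$, that $\sum A_u=I$, and that $B=\sum B_u$ satisfies $B\preceq I$ and $0<\operatorname{tr}B\le n$. Then there are weights $s_u\ge0$, at most $8n$ of them nonzero, with $\sum s_uA_u\succeq I$ and $\sum s_uB_u\preceq9I$.*

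*Proof.* We maintain $X=\sum t_uA_u\succ aI$ and $Y=\sum t_uB_u\prec bI$ with
$$\operatorname{tr}(X-aI)^{-1}\le1,\qquad\operatorname{tr}\big(B(bI-Y)^{-1}\big)\le1.$$
Start from $t=0$, $a=-n$ and $b=n$. Each step increases $a$ by $1/4$, increases $b$ by $1$, and increases one weight.

Put $N=(X-(a+\frac14)I)^{-1}$ and $Z=((b+1)I-Y)^{-1}$. Since $X-aI\succeq I$, we have $N\succ0$ and $\operatorname{tr}N\le4/3$. The resolvent identity gives
$$\operatorname{tr}N-\tfrac14\operatorname{tr}N^2\le1,\qquad\operatorname{tr}(BZ)+\operatorname{tr}(BZ^2)\le1.$$
Define
$$l_u=\frac{4\operatorname{tr}(A_uN^2)}{\operatorname{tr}N^2}-\operatorname{tr}(A_uN),\qquad r_u=\frac{\operatorname{tr}(B_uZBZ)}{\operatorname{tr}(BZ^2)}+\operatorname{tr}(B_uZ).$$
Then $\sum l_u\ge8/3$, while $\sum r_u\le2$ because $B\preceq I$. Choose $u$ with $l_u>r_u$ and add $1/l_u$ to $t_u$.

For $W\succeq0$ we have
$$(N^{-1}+W)^{-1}\preceq N-\frac{NWN}{1+\operatorname{tr}(WN)},\qquad 0\prec(Z^{-1}-W)^{-1}\preceq Z+\frac{ZWZ}{1-\operatorname{tr}(WZ)},$$
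the second provided that $\operatorname{tr}(WZ)<1$. These follow by diagonalizing $N^{1/2}WN^{1/2}$ and $Z^{1/2}WZ^{1/2}$, whose eigenvalues are at most their traces.

Apply them to $A_u/l_u$ and $B_u/l_u$, respectively. The new potentials are at most $\operatorname{tr}N-\frac14\operatorname{tr}N^2$ and $\operatorname{tr}(BZ)+\operatorname{tr}(BZ^2)$, so the invariant persists. After $8n$ steps, $a=n$ and $b=9n$. Take $s_u=t_u/n$. ∎

Given a distribution $\pi$, write
$$p_u=R(u,\cdot),\qquad\rho=\pi R,\qquad\|f\|^2=\rho(|f|^2),\qquad\mathcal E(f)=\sum_u\pi(u)\operatorname{Var}_{p_u}f.$$

**Lemma C.3.** *For every $\pi$, there are at most $24\kappa$ weights $c_j>0$ and distributions $\omega_j$ such that, for all scalar or vector-valued $f$,*
$$\sum_jc_j\omega_j\le9\rho,\tag{C.1}$$
$$\sum_jc_j\operatorname{Var}_{\omega_j}f\le36\,\mathcal E(f),\tag{C.2}$$
$$\|f\|^2\le4\sum_jc_j\omega_j(|f|^2)+74\,\mathcal E(f).\tag{C.3}$$

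*Proof.* It suffices to treat scalar $f\in L^2(\rho)$. The index $u$ ranges over the support of $\pi$.

*Step 1: sparsification.* Let $\mathcal G$ be the operator with quadratic form $\sum_u\pi(u)p_u(f)^2$. Then $0\preceq\mathcal G\preceq I$ and $\mathcal E(f)=\langle f,(I-\mathcal G)f\rangle$. Also
$$\operatorname{tr}\mathcal G=\sum_{u,y}\frac{\pi(u)p_u(y)^2}{\rho(y)}\le\sum_y\kappa\nu(y)=\kappa.$$
Let $L$ be the span of the eigenvectors with eigenvalue above $1/2$. It contains the constants and has dimension at most $2\kappa$. Write $f=f_0+f_1$ with $f_0\in L$ and $f_1\perp L$. Then
$$\mathcal E(f)=\mathcal E(f_0)+\mathcal E(f_1),\qquad\|f_1\|^2\le2\mathcal E(f_1).$$

Apply Lemma C.2 with $n=3\kappa$. Let $A_u$ have quadratic form $\pi(u)p_u(f^2)$ on $L$. Let $B_u$ have quadratic form
$$(f,f')\mapsto\pi(u)\big[p_u(f)^2+\operatorname{Var}_{p_u}f'\big]$$
on $L^2(\rho)\oplus(L/\ker\mathcal E)$, where the second summand has squared norm $\mathcal E$. Here $B=\mathcal G\oplus I$ has trace at most $3\kappa$. With $c_u=s_u\pi(u)$, we obtain
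$$\sum c_up_u(f)^2\le9\|f\|^2,\qquad\sum c_u\operatorname{Var}_{p_u}f_0\le9\mathcal E(f_0),\qquad\sum c_up_u(f_0^2)\ge\|f_0\|^2.\tag{C.4}$$

*Step 2: removing congestion.* Form a network with capacity $c_u$ from a source to each selected index $u$. Give it capacity $2c_up_u(y)$ from $u$ to each state $y$, and capacity $9\rho(y)$ from $y$ to a sink. A cut whose source side contains the set of states $Y$ has capacity at least
$$\sum_uc_u\min\{1,2p_u(Y^c)\}+9\rho(Y)\ge\sum_uc_u\big(1-p_u(Y)^2\big)+9\rho(Y)\ge\sum_uc_u.$$
The last step is (C.4) for $f=1_Y$. A maximum flow therefore gives distributions $\omega_u\le2p_u$ satisfying (C.1).

*Step 3: the inequalities.* Since $\operatorname{Var}_{\omega_u}\le2\operatorname{Var}_{p_u}$,
$$\sum c_u\operatorname{Var}_{\omega_u}f\le4\sum c_u\operatorname{Var}_{p_u}f_0+2\sum c_u\omega_u(f_1^2)\le36\mathcal E(f_0)+18\|f_1\|^2.$$
This gives (C.2). Next, $p_u(f_0)^2\le2\omega_u(f_0^2)+4\operatorname{Var}_{p_u}f_0$, so $p_u(f_0^2)\le2\omega_u(f_0^2)+5\operatorname{Var}_{p_u}f_0$. By (C.4) and (C.1),
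$$\|f_0\|^2\le4\sum c_u\omega_u(f^2)+36\|f_1\|^2+45\mathcal E(f_0).$$
Adding $\|f_1\|^2$ gives (C.3). ∎

### C.2 Proof of Proposition C.1(1)

Apply Lemma C.3 with $\pi=\nu H$. Put $\Gamma=HR$ and $\gamma_w=\Gamma(\cdot,w)$. Fix a starting state $x$ and set
$$\alpha=R(x,\cdot),\qquad h=\frac{\alpha H}{\pi},\qquad g=\frac{\alpha HR}{\rho},\qquad F(y)=\sqrt{g(y)\Gamma(y,\cdot)}.$$
Then $(RHRHR)(x,w)=\rho(g\gamma_w)$, $|F|^2=g$ and $\|F\|=1$.

**Step 1: $\mathcal E(F)\le6\eta$.** Bound $\operatorname{Var}_{p_u}F$ by the mean squared distance to the vector $\sqrt{h(u)(R\Gamma)(u,\cdot)}$. With $U\sim\alpha H$ and $Y\sim p_U$, this gives
$$\mathcal E(F)\le2\sum_{u,y}\pi(u)R(u,y)\big(\sqrt{h(u)}-\sqrt{g(y)}\big)^2+2\,\mathbb E\,\mathrm{KL}\big(\Gamma(Y,\cdot)\,\|\,(R\Gamma)(U,\cdot)\big).$$
Since $H=qI+(1-q)HR$, Lemma B.3 bounds the sum by $q\,\mathrm{KL}(\alpha\|\nu)\le\eta$.

Let $d(y)=\mathrm{KL}(\Gamma(y,\cdot)\|\nu)\in[0,\log\kappa]$. The expected divergence above equals
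$$\mathbb E\,d(Y)-\mathbb E\,\mathrm{KL}\big((R\Gamma)(U,\cdot)\,\|\,\nu\big).$$
Since $\Gamma=qR+(1-q)R\Gamma$, convexity gives $\mathrm{KL}((R\Gamma)(u,\cdot)\|\nu)\ge d(u)-\eta$. The law of $U$ dominates $1-q$ times the law of $Y$, so $\mathbb E\,d(U)\ge\mathbb E\,d(Y)-\eta$. The expected divergence is therefore at most $2\eta$, which proves the claim.

**Step 2: a bound on one neighborhood.** For $\omega=\omega_j$ and $f\ge0$, let $[f]$ be the largest $b$ with $\omega(f\ge b)\ge2/3$. Two events of probability at least $2/3$ intersect with probability at least $1/3$, so
$$\omega(g\gamma_w)\ge\tfrac13[g][\gamma_w]\qquad\text{for every }w.\tag{C.5}$$
With $m=\omega(g)$ and $V=\operatorname{Var}_\omega F$, we claim that
$$[g]\sum_w[\gamma_w]\ge\frac{m-25V}{36}.\tag{C.6}$$

We may assume $m>25V$. Let $s=\omega(\sqrt g)$. Since $\operatorname{Var}_\omega\sqrt g\le V$, we have $s^2\ge m-V>24V$. By Chebyshev's inequality, $s/2\le\sqrt g\le3s/2$ with probability at least $5/6$. In particular, $[g]\ge s^2/4$.

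Let $z_w$ and $V_w$ be the mean and variance of the coordinate $F_w=\sqrt{g\gamma_w}$. If $z_w^2>24V_w$, then $F_w\ge z_w/2$ with probability at least $5/6$. In that case $[\gamma_w]\ge z_w^2/(9s^2)$. Hence, for every $w$,
$$[g][\gamma_w]\ge(z_w^2-24V_w)/36.$$
Summing over $w$ proves (C.6), because $\sum z_w^2=m-V$ and $\sum V_w=V$.

**Step 3: summation.** By (C.1) and (C.5),
$$(RHRHR)(x,w)\ge\frac1{27}\sum_jc_j[g]_j[\gamma_w]_j.$$
The measures $w\mapsto[\gamma_w]_j$ do not depend on $x$. We normalize the nonzero ones to obtain the required distributions. By (C.6), (C.2) and (C.3), the right side has mass at least
$$\frac1{972}\left(\frac{1-74\mathcal E(F)}4-900\,\mathcal E(F)\right)\ge10^{-4}.\qquad∎$$

### C.3 Proof of Proposition C.1(2)

Put $\Pi=RHR$ and $\lambda=\nu H'$. Apply Lemma C.3 with $\pi=\lambda RH$, so that $\rho=\lambda\Pi$. For $w$ in the support of $\rho$, define the backward distribution
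$$b_w(y)=\lambda(y)\Pi(y,w)/\rho(w).$$
Equip the support of $\omega_j$ with the pseudometric $|\sqrt{b_w}-\sqrt{b_{w'}}|$. Let $W_j$ be a closed ball of radius $1/10$ with maximal $\omega_j$-mass. These sets do not depend on the starting state.

Fix $x$ and set
$$\alpha=(RH')(x,\cdot),\qquad h=\alpha/\lambda\le\kappa,\qquad g(w)=b_w(h).$$
Then $(RH'\Pi)(x,w)=\rho(w)g(w)$. Define
$$F(w)=\sqrt{h\,b_w},\qquad\Delta(w)=\big|F(w)-\sqrt{g(w)\,b_w}\big|^2.$$
Again $|F|^2=g$ and $\|F\|=1$.

**Step 1: $\mathcal E(F)\le2\eta$.** The coordinate $F_y$ equals $\sqrt{\alpha(y)\Pi(y,\cdot)/\rho}$. Apply Lemma B.3 to the distributions $p_yH$ and $\lambda RH$, with kernel $R$. Multiplying by $\alpha(y)$ and summing gives
$$\mathcal E(F)\le q\sum_y\alpha(y)\mathrm{KL}(p_y\|\lambda R)=q\sum_y\alpha(y)\mathrm{KL}(p_y\|\alpha R)+q\,\mathrm{KL}(\alpha R\|\lambda R).$$
The first term on the right can only increase if the mean $\alpha R$ is replaced by $\nu$. So both terms are at most $q\log\kappa=\eta$.

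**Step 2: $\rho(\Delta)\le2\eta$.** In the power series for $H'\Pi$, the coefficient of $R^t$ is
$$\sum_{s=2}^tq(1-q)^{s-2}\,q^2(1-q^2)^{t-s}\le\frac{q^2(1-q^2)^t}{(1-q)(1-q^2)}.$$
Hence $H'=(1-\epsilon)H'\Pi+\epsilon B$ for a stochastic matrix $B$, where $\epsilon=1-(1-q)(1-q^2)\le2q$. Lemma B.3 gives $\rho(\Delta)\le\epsilon\,\mathrm{KL}(p_xB\|\nu B)\le2\eta$.

**Step 3: a bound at every point of $W_j$.** Drop the index $j$. With $m=\omega(g)$ and $V=\operatorname{Var}_\omega F+\omega(\Delta)$, we claim that
$$\omega(W)\min_Wg\ge(m-10^4V)/8.\tag{C.7}$$
We may assume $V<10^{-4}m$. By homogeneity in $h$, we may also assume $m=1$.

Let $z=\omega(F)$, so $1-10^{-4}\le|z|\le1$. Call a point $w$ in the support of $\omega$ *typical* if
$$|F(w)-z|^2+\Delta(w)\le3\cdot10^{-4}.$$
Typical points have mass at least $2/3$. Each satisfies $|\sqrt{g(w)b_w}-z|\le0.0245$. It follows that $|\sqrt{g(w)}-1|\le0.025$ and $|\sqrt{b_w}-z|\le0.05$. Thus all typical points are within distance $1/10$ of each other. Consequently $\omega(W)\ge2/3$, and $W$ contains a typical point $w_1$.

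Markov's inequality gives $b_{w_1}(h<1/4)\le\Delta(w_1)/0.475^2<1/20$. For any $w\in W$, the total variation distance from $b_w$ to $b_{w_1}$ is at most $|\sqrt{b_w}-\sqrt{b_{w_1}}|\le1/5$. Therefore $b_w(h\ge1/4)\ge3/4$ and $g(w)\ge3/16$. This proves (C.7).

**Step 4: making the supports disjoint.** Consider families of measures $(m_j)$ such that $m_j$ is supported in $W_j$, has mass $c_j\omega_j(W_j)$, and $\sum m_j\le9\rho$. The restrictions $c_j\omega_j|_{W_j}$ form one such family. Choose a family with the fewest nonzero entries.

The bipartite graph joining $j$ to the support of $m_j$ is a forest. Otherwise we could alternately add and subtract mass around a cycle until an entry vanished. In a forest, the number of states adjacent to two or more indices is less than the number of indices.

Take the point masses at these shared states, together with the nonzero restrictions of the $m_j$ to the unshared states. After normalization, these are at most $48\kappa$ distributions with disjoint supports. Each $m_j$ is a nonnegative combination of them, and
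$$(RH'\Pi)(x,\cdot)=\rho g\ge\frac19\sum_j\big(\min_{W_j}g\big)\,m_j.$$
By (C.7) and Lemma C.3, the right side has mass at least
$$\frac1{72}\left(\frac{1-74\mathcal E(F)}4-10^4\big(36\mathcal E(F)+9\rho(\Delta)\big)\right)\ge10^{-4}.\qquad∎$$

## D Proofs for Lossless Distillation

We treat both kinds of student together. Let $\ell(k)=\log(k+1)$ in the general case and $\ell(k)=\log^2(k+1)$ in the hard case. Throughout, $T\ge1$.

### D.1 A Constant Number of States per Trap

**Lemma D.1.** *For some $k\ge1$, there are $k$ disjoint sets of depth greater than $T$, a distribution $\nu$, and a rule of cost $O(T)$ whose kernel satisfies $R(x,\cdot)\le16k\nu$ for all $x$.*

*Proof.* Let $H=H_q[P]$ with $q=1/(8T)$, and let $\nu_0=0$. As long as some state $x_i$ satisfies
$$\sum_y\min\{H(x_i,y),\nu_{i-1}(y)\}<1/8,$$
select it and put $\nu_i=\nu_{i-1}+H(x_i,\cdot)$. No state is selected twice, so the procedure ends after some number $n\ge1$ of steps.

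Let $B_i=\{y:H(x_i,y)>\nu_{i-1}(y)\}$ and $B_i'=B_i\setminus\bigcup_{l>i}B_l$. The sets $B_i'$ are disjoint. A union bound and a change in the order of summation give
$$\sum_iH(x_i,S\setminus B_i')\le\sum_i\big(H(x_i,S\setminus B_i)+\nu_{i-1}(B_i)\big)<n/8.$$
So the number $k$ of indices with $H(x_i,B_i')\ge3/4$ is at least $n/2$. For these indices the sets $\{x:H(x,B_i')>1/2\}$ are disjoint. By Lemma B.2(2), they have depth at least $2T$.

At termination, every measure $\min\{H(x,\cdot),\nu_n\}$ has mass at least $1/8$. Splitting gives a rule of cost $O(T)$ with $R(x,\cdot)\le8\nu_n$. Take $\nu=\nu_n/n$. ∎

**Corollary D.2.** *There is an absolute integer $C_1\ge2$ with the following property. If $\operatorname{depth}(B)>T$, then for some $k\ge1$ there are*

- *$k$ disjoint subsets of $B$ of depth greater than $T$;*
- *at most $C_1k$ distributions on $B$, with disjoint supports in the hard case;*
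- *a rule $\sigma\le\tau_B$ of cost $C_1T\ell(k)$ such that, for every $x\in B$, the restriction of $\mathbb P_x(X_\sigma=\cdot)$ to $B$ is a nonnegative combination of these distributions.*

*Proof.* Consider the killed chain, in which $S\setminus B$ is replaced by one absorbing state $\partial$. Apply Lemma D.1 to this chain, obtaining $k'$ sets. Proposition C.1 with $\kappa=16k'$, followed by splitting, gives a student with $O(k')$ states and cost $O(T\ell(k'))$. Restrict its decoder to $B$, and stop its rule no later than $\tau_B$.

At least $k'-1$ of the sets avoid $\partial$, and these have the same depth in the original chain. If $k'=1$, use the set $B$ instead. Thus $k=\max\{1,k'-1\}\ge k'/2$ works. ∎

### D.2 One State per Trap

Call $G$ a *simple trap* if $\operatorname{depth}(G)>T$ and there are a distribution $\mu$ on $G$ and a rule of cost $C_2T$ such that
$$\mathbb P_x(X_\sigma=\cdot)\ge\mu/C_2\qquad\text{for all }x\in G.$$

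**Lemma D.3.** *There are absolute constants $C_2,\Lambda\ge1$ such that every set $A$ of depth greater than $\Lambda T$ contains either a simple trap or $C_1$ disjoint sets of depth greater than $T$.*

*Proof.* Apply Corollary D.2 to $A$. If $k\ge C_1$, we are done. Otherwise there are at most $N=C_1^2$ distributions $\mu_j$, and the rule has cost $O(T)$.

Put $\beta=1/(4N^2)$ and $q=\beta/(2T)$. Work with the chain killed on leaving $A$. A *round* consists of a geometric number of steps with parameter $q$, followed by the rule. If the chain is still in $A$, the round ends by drawing a label as in Section 2.2. Given the labels so far, with the latest equal to $j$, the current state has law $\mu_j$.

The first $N+1$ rounds have mean duration $O(T)$. Choose $\Lambda$ large enough that, by Lemma B.2(1), from some starting point they all end in $A$ with probability at least $1/2$. In that event some label repeats. So there are $n\le N$ and $j$ such that, with probability at least $1/(2N^2)=2\beta$, label $j$ occurs in round $n$ and again within the next $N$ rounds.

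Let $\varphi(x)$ be the probability that label $j$ occurs within $N$ rounds from $x$. We have shown that $\mu_j(\varphi)\ge2\beta$. Hence $G=\{\varphi>\beta\}\subseteq A$ satisfies $\mu_j(G)\ge\beta$. A round begins with a geometric time, so Lemma B.2(2) applies to $\varphi$ in the killed chain. It gives $\operatorname{depth}(G)\ge\beta/q=2T$.

From $x\in G$, stop at the first occurrence of label $j$, after $N$ rounds, or on leaving $A$, whichever comes first. This rule has cost $O(T)$. Its stopping law dominates $\varphi(x)\mu_j\ge\beta^2\mu_j(\cdot\mid G)$. So $G$ is a simple trap for a suitable $C_2$. ∎

*Proof of Theorem 3.2.* Choose a maximal family $G_1,\dots,G_s$ of disjoint simple traps, and let $B$ be the complement of their union. By maximality, $B$ contains no simple trap.

If $\operatorname{depth}(B)\le\Lambda T$, put $k=0$ and let the rule on $B$ wait for the exit. Otherwise apply Corollary D.2 to $B$ at scale $\Lambda T$. This gives a rule on $B$, at most $C_1k$ distributions, and $k$ disjoint subsets of depth greater than $\Lambda T$. By Lemma D.3, each of these subsets contains $C_1$ disjoint sets of depth greater than $T$.

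In either case, put $n=s+C_1k$. We have $n$ disjoint sets of depth greater than $T$. Including one distribution for each simple trap, we also have at most $n$ distributions. Their supports are disjoint in the hard case. Since $\operatorname{depth}(S)=\infty$, we have $n\ge1$.

Consider the following trial. If the chain starts in $B$, run the rule on $B$. If it starts outside $B$, or that rule ends outside $B$, then it is in some $G_i$, and we run the rule of $G_i$. The trial has cost $O(T\ell(n))$. Every row of its kernel dominates a nonnegative combination of our distributions with mass at least $1/C_2$. Splitting gives the student. ∎

*Proof of Theorem 3.1.* For the upper bounds, we may assume $\theta_{K+1}<\infty$. Apply Theorem 3.2 with $T=\theta_{K+1}$, which forces $n\le K$.

For the lower bound, take a student with at most $K$ states and finite resolution $t$. If $\operatorname{depth}(A)>2t$, Lemma B.2(1) gives a state $x$ with $\mathbb P_x(X_\sigma\in A)>1/2$. Hence $\mu_j(A)>1/2$ for some $j$. Disjoint sets require different indices $j$, so $\theta_{K+1}\le2t$. ∎

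*Proof of Proposition 3.3.* Let $T=\theta_{K+1}$ and take $K$ disjoint sets of depth greater than $\Lambda T$. None of them contains two disjoint sets of depth greater than $T$. By Lemma D.3, each contains a simple trap. The complement of these $K$ simple traps has depth at most $T$. The last paragraph of the proof of Theorem 3.2, with $k=0$, gives a hard student of cost $O(T)$. ∎

## E Proofs for the Lower Bounds

### E.1 Proof of Theorem 4.1(1)

For all $L,g\ge3$ there is an $L$-regular graph of girth at least $g$ with at most $L^g$ vertices (Erdős and Sachs, 1963). For large $m$, take $L=16(m+1)^2$ and $g=4m+1$. Let $N$ be the number of vertices. Consider simple random walk on this graph, and put $K=\lfloor2N/L\rfloor$.

Among $K+1$ disjoint sets, one has fewer than $L/2$ vertices. The walk leaves it with probability at least $1/2$ at each step. Hence $\theta_{K+1}\le2$.

Suppose a student with at most $K$ states has resolution at most $m/16$. Start from a uniform vertex, so that $\mathbb P(\sigma>m)\le1/16$. Draw two stopped trajectories independently given a common label $J$, with endpoints $(U,W)$ and $(U',W')$.

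By Definition 2.1, the four endpoints are independent given $J$. So their joint law is unchanged by swapping $W$ and $W'$. With probability at least $3/4$, all four distances from $\{U,U'\}$ to $\{W,W'\}$ are at most $m$. On this event the four geodesics are unique, and their union is a tree.

In a tree, if $[U,W]$ and $[U',W']$ are disjoint, then both $[U,W']$ and $[U',W]$ contain the path joining them. By symmetry, $[U,W]$ and $[U',W']$ are short and intersect with probability at least $3/8$. A trajectory of length at most $m$ contains the geodesic between its endpoints. Therefore, with probability at least $1/4$, both trajectories have length at most $m$ and they intersect.

For each label, fix a path of length at most $m$ that the first trajectory is conditionally most likely to meet by time $m$. The union $Z$ of these paths has at most $K(m+1)$ vertices. The walk hits $Z$ by time $m$ with probability at least $1/4$. But by stationarity this probability is at most
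$$(m+1)|Z|/N\le2(m+1)^2/L=1/8,$$
a contradiction. Thus $T_K\ge m/16$. Finally, $K\to\infty$ because $N\ge(L-1)^{2m}$, and $\log K=O(m\log m)$. ∎

### E.2 Proof of Theorem 4.1(2)

We use Natarajan's lemma (Natarajan, 1989) in the following form. For every nonempty $W\subseteq\mathbb Z_n^d$, there are $r\ge\log|W|/\log(dn^2)$ coordinates, and two distinct values at each, such that $W$ realizes all $2^r$ patterns of these values.

For large $m$, put $n=2m+2$ and $d=\lceil20\sqrt m\log^2m\rceil$. The state space consists of an absorbing state $\partial$ and the $N=(m+1)n^d$ pairs $(s,z)$ with $0\le s\le m$ and $z\in\mathbb Z_n^d$. For $s<m$, the chain moves from $(s,z)$ to $(s+1,z+\xi)$, with $\xi$ uniform in $\{0,1\}^d$. From layer $m$ it moves to $\partial$.

Let $K=\lfloor N/2^{d-1}\rfloor+1\le4N/2^d$. Among $K+1$ disjoint sets, one avoids $\partial$ and has fewer than $2^{d-1}$ states. Hence $\theta_{K+1}\le2$.

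Suppose a hard student with at most $K$ states has resolution at most $m/2$. Start uniformly in layer $0$. The stopping law is
$$\beta=\sum_jc_j\mu_j,\qquad c_j=n^{-d}\sum_xa(x,j),$$
where $x$ ranges over layer $0$. We have $\beta(\partial)\le1/2$ and $\beta(w)\le n^{-d}$ for $w\ne\partial$.

The states $w\ne\partial$ with $\beta(w)\ge1/(4N)$ have total mass at least $1/4$, so there are at least $n^d/4$ of them. Some set $W$ of these states lies in a single layer $s$ and in the support of a single $\mu_j$, and has size
$$|W|\ge\frac{n^d}{4K(m+1)}\ge\frac{2^d}{16(m+1)^2}.$$
Since the supports are disjoint, $c_j\mu_j(w)=\beta(w)\ge1/(4N)$ for $w\in W$. Also $a(x,j)\mu_j(w)\le P^s(x,w)$, since $w$ can only be visited at time $s$. Hence $a(x,j)\le4Nc_j\min_{w\in W}P^s(x,w)$. Summing over $x$ gives
$$\sum_x\min_{w\in W}P^s(x,w)\ge\frac1{4(m+1)}.\tag{E.1}$$

For large $m$, Natarajan's lemma gives $r\ge3\sqrt m\log m$ coordinates. In (E.1), move the sum over the other coordinates of $x$ inside the minimum, which can only increase the left side. Since $W$ realizes all $2^r$ patterns, the result is at most a product of $r$ factors. Each factor is the overlap $\sum\min$ of two distinct translates of $\operatorname{Bin}(s,1/2)$ in $\mathbb Z_n$.

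After a rotation, the two translates are by $0$ and by an integer in $[1,m+1]$, so neither wraps around. Their distribution functions differ somewhere by at least the largest binomial probability, which is at least $1/(2\sqrt m)$. So the left side of (E.1) is at most
$$\big(1-1/(2\sqrt m)\big)^r\le m^{-3/2},$$
a contradiction for large $m$. Thus $T_K^{\rm hard}\ge m/2$, while $\log K=\Theta(\sqrt m\log^3m)$. ∎

## F Proofs for Search, RL and Reward Models

*Proof of Corollary 5.1.* Since $z$ is absorbing, every label with $a(z,j)>0$ has $\mu_j=\delta_z$. Since $\sigma_t\ge t$, the label $J_{t+1}$ is of this kind with probability at least $\delta$. The chance that any of $J_0,\dots,J_{t+1}$ is drawn by a transition of probability below $p$ is at most $(t+2)Kp=\delta/2$. So some successful label sequence uses no such transition. Erasing its loops gives the plan.

The event $F=\{J_{0:m}=j_{0:m}\}$ has probability at least $p^K$, and $X_{\sigma_m}=z$ on $F$. The time $\sigma_m$ consists of at most $K$ segments of cost $T+1$, so $\mathbb E_xe^{\sigma_m/(T+1)}\le e^K$. Jensen's inequality gives
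$$\mathbb E_x[\sigma_m\mid F]\le(T+1)\log(e^K/p^K).\qquad∎$$

*Proof of Corollary 5.2.* Modify $P$ so that at each step it jumps to a new absorbing state $\partial$ with probability $\eta$. This does not increase the depth of any subset of $S$. Theorem 3.2 therefore gives a student with at most $K+1$ states and cost $T=C\theta_{K+1}\log(K+2)$.

One of its decoder distributions is $\delta_\partial$. Restrict the others to $S$, and normalize those that are nonzero. From any state of $S$, the rule ends at $\partial$ with probability at most $\eta T$. This is at most $1/2$ for small enough $c$.

Write $P'=(1-\eta)P+\eta P''$ with $P''$ stochastic. Run the rule on the chain $P'$, and abort the trial when a $P''$-step occurs. An unaborted trial ends in a nonnegative combination of the chosen distributions. Repeat until success and apply Lemma B.1. ∎

*Proof of Corollary 5.3.* (1) With $q=1/(t+1)$, we have $V_Z-PV_Z=q(1_Z-PV_Z)$, which is at most $q$ in absolute value. Optional stopping gives
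$$\Big|V_Z(x)-\sum_ja(x,j)\mu_j(V_Z)\Big|\le q\,\mathbb E_x\sigma\le T/t.$$

(2) Suppose $A_1,\dots,A_{K+1}$ are disjoint and have depth greater than $t/\delta$. Lemma B.2(1) gives states $x_i$ with $V_{A_i}(x_i)>1-\delta$. For $I\subseteq\{1,\dots,K+1\}$, let $Z=\bigcup_{i\in I}A_i$. An approximation $f\in\mathcal F$ of $V_Z$ then satisfies $f(x_i)>1/2$ exactly when $i\in I$. So $K+1$ points are shattered, a contradiction. Hence $\theta_{K+1}\le t/\delta$, and Theorem 3.1 applies. ∎
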